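\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Worst-Case Quantum Random Access Codes of Moderate Bias\\
Exceed Nayak's Bound by $(1-o(1))\log n$ Qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary quantum random access code (QRAC) stores $n$ bits in $m$ qubits so that any one bit can be read back. In the original worst-case model, the success probability must be at least $p$ for every input and every position, and no randomness or entanglement is shared. Nayak proved that $m\ge(1-h(p))n$, and classical codes come within $O(\log n)$ of this bound. We prove that
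\[
m\ge(1-h(p))n+(1-o(1))\log_2 n
\]
whenever the bias $2p-1$ lies between $C_0/\sqrt n$, for an absolute constant $C_0$, and a fixed constant below one. Classical codes match this bound to within $o(\log n)$ when the bias is at most $n^{-1/2+o(1)}$. In particular, the optimal bias with $m\sim\alpha\log_2 n$ qubits, $\alpha>1$, is asymptotic to $\sqrt{2(\alpha-1)\ln n/n}$. This settles the quantum case left open by Liu and locates the point at which the conjectured square-root bound fails. For fixed $p$ we place the coefficient of $\log_2 n$ between $1$ and $3/2$, but do not determine it. The converse uses fermionic copies of the code states at larger bias and a matrix discrepancy argument at small bias.
\end{abstract}

\section{Introduction}

Holevo's theorem \cite{Holevo} limits the total information that can be extracted from $m$ qubits. Random access codes, introduced by Ambainis, Nayak, Ta-Shma and Vazirani \cite{ANTV}, pose a finer question. A sender encodes $n$ bits into $m$ qubits, and a receiver later selects one bit and must recover it with probability at least $p$. The guarantee is required for every input and every selection. We write $m^{Q}(n,p)$ for the least number of qubits that suffices, and $m^{C}(n,p)$ for the least number of classical bits. Private randomness is allowed, and nothing is shared in advance.

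These quantities underlie lower bounds for quantum automata \cite{ANTV,Nayak} and locally decodable codes \cite{KdW}, and they are closely tied to matrix discrepancy \cite{HRS}. The difference $m^C-m^Q$ measures how much qubits help in this basic storage task.

\subsection{Prior work and problem status}

Let $h$ be the binary entropy in bits and let $\log=\log_2$. Nayak's converse \cite{Nayak} and the construction in \cite{ANTV} give
\begin{equation}\label{eq:known}
(1-h(p))n\le m^Q(n,p)\le m^C(n,p)\le(1-h(p))n+O(\log n).
\end{equation}
Much recent work concerns the conjectured square-root bound $p\le\frac12+\frac12\sqrt{m/n}$. Tan and Jafar \cite{TJ} proved it for $m\in\{n-1,n-2\}$, even for the success probability averaged over inputs and positions. Their converse shows that Suzuki's $(n,n-1)$ code \cite{Suzuki}, which performs equally well on all inputs and positions, is optimal in both models.

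At fixed rates the square-root bound is false \cite{Kondo,Liu}. Liu \cite{Liu} also determined the optimal \emph{classical} worst-case bias when $m\sim\alpha\log n$ with $\alpha>1$:
\begin{equation}\label{eq:liu}
2p-1=\big(\sqrt{2(\alpha-1)}+o(1)\big)\sqrt{\ln n/n}.
\end{equation}
For quantum codes, Nayak's bound allows $\sqrt{2\alpha}$ in place of $\sqrt{2(\alpha-1)}$, and \cite{Liu} leaves this gap open. The matrix discrepancy bounds of \cite{HRS,BJM} hold up to constant factors and do not close it.

The converses of Nayak and of Tan and Jafar apply to the average success probability. They therefore cannot detect any cost of the worst-case guarantee. For fixed $p$, the average case needs at most $(1-h(p))n+(\frac12+o(1))\log n$ classical bits \cite{ZYW}. Shared randomness turns such a code into a worst-case code \cite{ALMO}. The question studied here is how much more is needed when nothing is shared, and whether qubits can avoid that cost.

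\subsection{Main results and proof idea}

Fix $\beta_0<1$ and write $\beta=2p-1$. We show that, for an absolute constant $C_0$ and uniformly for $C_0/\sqrt n\le\beta\le\beta_0$,
\begin{align}
m^Q(n,p)&\ge(1-h(p))n+(1-o(1))\log n,\label{eq:introlow}\\
m^C(n,p)&\le(1-h(p))n+\log n+\log(\beta\sqrt n)+O(1).\label{eq:introup}
\end{align}
When also $\beta\le n^{-1/2+o(1)}$, the bounds agree up to $o(\log n)$. Hence the coefficient $1$ in \eqref{eq:introlow} is the best one valid throughout this range, and \eqref{eq:liu} holds for quantum codes as well. For fixed $p$, the bounds leave a gap of $\frac12\log n$. They still show that classical bits with shared randomness beat qubits without it by at least $(\frac12-o(1))\log n$.

Neither restriction on $\beta$ can simply be dropped. Positive bias is possible with $\frac12\log n+O(1)$ qubits \cite{INRY}. At the other end, Suzuki's code exceeds Nayak's bound by only $\frac14\log n+O(1)$.

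Like the converse of Tan and Jafar, ours bounds one quantity from two sides. Here that quantity is the number of eigenvalues of the decoding operator $\sum_i x_iA_i$ that lie near or above $\beta n$. A short code has few of them. To show that a worst-case code needs many, we transmit about $\beta^{-2}$ copies of the code state as fermions. If the state is concentrated on few eigenvectors, Pauli exclusion reduces the measurement noise, and the copies then reveal more than Nayak's bound permits. This works when $n\beta^2$ is at least a power of $n$. At smaller bias we construct a violated decoding constraint directly.

Several ingredients come from earlier work. Conditioning on a noisy copy of the source follows Ozarow \cite{Ozarow}. Sending many copies of a code state is an idea used in \cite{HRS}. The small-bias argument combines the projection step of Bansal, Jiang and Meka \cite{BJM} with the freezing of tight constraints, as in Lovett and Meka \cite{LM}. The construction behind \eqref{eq:introup} refines the random codes of \cite{Liu} with a convex-hull estimate of Hayakawa, Lyons and Oberhauser \cite{HLO}.

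\section{QRACs, Noise and Fermionic Copies}

\subsection{Worst-case QRAC model}

We take inputs in $\{\pm1\}^n$ and put $d=2^m$. A QRAC consists of states $\rho_x$ on $\mathbb C^d$ and binary measurements, described by Hermitian matrices $A_1,\dots,A_n$ with $\|A_i\|\le1$. It has worst-case bias at least $\beta$ if $x_i\Tr(\rho_xA_i)\ge\beta$ for all $x$ and $i$. A classical code is one in which all these matrices are diagonal.

Choosing $x$ to be the sign pattern of $w$ gives
\begin{equation}\label{eq:dual}
\lmax\Big(\sum_iw_iA_i\Big)\ge\beta\|w\|_1\qquad(w\in\mathbb R^n).
\end{equation}
By separation, the compact convex set of vectors $(\Tr\rho A_i)_i$ contains $[-\beta,\beta]^n$; see also \cite{Kondo,Liu}. We may therefore choose the states so that the code is \emph{exact}:
\begin{equation}\label{eq:exact}
\Tr(\rho_xU_i)=0\quad\text{for all }x,i,\qquad\text{where } U_i=U_i(x):=x_iA_i-\beta .
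\end{equation}
Scalars stand for multiples of the identity. Define
\[
Y:=\sum_iU_i,\qquad \theta:=\operatorname{artanh}\beta,\qquad L:=n\beta^2,\qquad \ell:=\ln n,
\]
\[
R(\beta):=\theta\beta-\ln\cosh\theta=(1-h(p))\ln2,\qquad \sigma:=\ln d-nR(\beta).
\]
We call $\sigma$ the \emph{excess} of the code. It is the amount, in nats, by which the code exceeds Nayak's bound.

Throughout, $0<\beta\le\beta_0$ and $n$ is large. Positive constants $c,C$ depend at most on $\beta_0$ and may change from line to line. In particular $\beta\le\theta\le C\beta$. Unless stated otherwise, $\E$ averages over independent uniform $x$ and $i$. The Hilbert--Schmidt norm is $\|\cdot\|_2$.

Let $\widetilde\E$ denote expectation when the $x_i$ are independent with mean $\beta$, and put $Z=\sum_i(x_i-\beta)$. For every function $f$,
\begin{equation}\label{eq:tilt}
\E f(x)=e^{-nR(\beta)}\,\widetilde\E\big[e^{-\theta Z}f(x)\big].
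\end{equation}
Under this tilted law, each value of $Z$ has probability at most $C/\sqrt n$. Each attainable value with $|Z|\le3\sqrt n$ has probability at least $c/\sqrt n$.

\subsection{Input noise and fermionic states}

For a family of states $\omega=(\omega_x)$, let $\omega^\tau_x$ be the average of $\omega_{x'}$, where $x'$ is obtained from $x$ by flipping each bit independently with probability $(1-e^{-\tau})/2$. Let $x^{(i)}$ be $x$ with bit $i$ flipped, and set
\[
\mathcal D(\omega):=\E\,D(\omega_{x^{(i)}}\|\omega_x).
\]
Here $D$ is relative entropy and $S$ will be von Neumann entropy, both in nats. For $\tau>0$, the states $\omega_x^\tau$ have a common support and satisfy $\partial_\tau\omega_x^\tau=\frac12\sum_i(\omega^\tau_{x^{(i)}}-\omega_x^\tau)$. Differentiating the entropy gives $\partial_\tau\E S(\omega^\tau_x)=\frac n2\mathcal D(\omega^\tau)$. Hence
\begin{equation}\label{eq:debruijn}
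\frac n2\int_0^\tau\mathcal D(\omega^{s})\,ds\le\E S(\omega_x^\tau).
\end{equation}

If $\rho$ is exact with bias $\beta$, then $\rho^\tau$ is exact with bias $\beta e^{-\tau}$. Nayak's argument \cite{Nayak} shows that a code of bias $\beta$ has Holevo information at least $nR(\beta)$. Since $R'=\operatorname{artanh}$, it follows that
\begin{equation}\label{eq:nayak}
\E S(\rho^\tau_x)\le\ln d-nR(\beta e^{-\tau})\le\sigma+n\theta\beta\tau .
\end{equation}

Now let $0\le\gamma\le1$ be an operator on a finite-dimensional space $\mathcal K$. The quasi-free state $\omega[\gamma]$ on the fermionic Fock space $\bigoplus_k\bigwedge^k\mathcal K$ occupies each eigenvector of $\gamma$ independently, with probability equal to its eigenvalue. For positive definite $T$, let $\Gamma(T)=\bigoplus_k\bigwedge^kT$. We use the standard identities \cite{DFP}
\begin{equation}\label{eq:fock}
\Tr\big(\omega[\gamma]\,\Gamma(T)\big)=\det\big(1+\gamma^{1/2}(T-1)\gamma^{1/2}\big),\qquad
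\Tr\big(\omega[\gamma]\ln\Gamma(T)\big)=\Tr(\gamma\ln T).
\end{equation}
If $\bar\omega$ is a mixture of such states and $\bar\gamma$ is the corresponding average of the operators $\gamma$, then
\begin{equation}\label{eq:fockentropy}
S(\bar\omega)\le\Tr(\bar\gamma-\bar\gamma\ln\bar\gamma).
\end{equation}
To see this, measure the occupation numbers in an eigenbasis of $\bar\gamma$. Then use subadditivity and $-(1-u)\ln(1-u)\le u$.

\section{Main Results}

The converse rests on five lemmas. The first three treat $L\ge n^{\Omega(1)}$, and the last two treat small $L$.

The first lemma limits the number of large eigenvalues of $Y$. It is a matrix form of the cubic comparison used for scalar sums by Pinelis \cite{Pinelis}. We use it as a tool and include a proof for completeness.

\begin{lemma}\label{lem:count}
We have $\E\lmax(\theta Y)\le\sigma$. For $s\ge0$, the spectral projection $\Pi_s$ of $\theta Y$ onto $[-s,\infty)$ satisfies
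\[
\E\Tr\Pi_s\le Ce^{\sigma+s}/\sqrt L .
\]
\end{lemma}

\begin{proof}
Let $f\in C^2(\mathbb R)$ have a nonnegative convex second derivative. For Hermitian $B$ and $A$ with $\|A\|\le1$, put $u(y,z)=\Tr f(B+y+zA)$. In an eigenbasis of $B+y+zA$ with eigenvalues $\lambda_a$,
\[
u_{zz}=\sum_{a,b}\frac{f'(\lambda_a)-f'(\lambda_b)}{\lambda_a-\lambda_b}|A_{ab}|^2
\le\sum_{a,b}\frac{f''(\lambda_a)+f''(\lambda_b)}2|A_{ab}|^2\le u_{yy}.
\]
The quotient is read as $f''(\lambda_a)$ at equal eigenvalues. Integration in the coordinates $y\pm z$ gives
\[
u(\theta,0)+u(-\theta,0)-u(0,\theta)-u(0,-\theta)
=\frac12\iint_{|y|+|z|\le\theta}(u_{yy}-u_{zz})\ge0 .
\]
Replacing the $A_i$ by the identity one at a time therefore cannot decrease $\E\Tr f(\theta Y)$. By \eqref{eq:tilt},
\[
\E\Tr f(\theta Y)\le d\,\E f(\theta Z)=e^\sigma\,\widetilde\E\big[e^{-\theta Z}f(\theta Z)\big].
\]
Taking $f=\exp$ and using Jensen's inequality proves the first claim.

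For the second, take $f(y)=(y+s+1)_+^3$, which is at least $1$ on $[-s,\infty)$. The values of $\theta Z$ have spacing $2\theta$, so the sum of $e^{-y}f(y)$ over them is at most $Ce^s/\theta$. Each has tilted probability at most $C/\sqrt n$, and $\theta\sqrt n\ge\sqrt L$.
\end{proof}

The second lemma is where fermions enter. For a code of small excess, it shows that the operators $U_i$ almost vanish on the part of $\rho_x$ with large eigenvalues.

\begin{lemma}\label{lem:fermion}
Consider an exact code, let $0<\mu\le1$, and let $P$ be the spectral projection of $\rho_x$ onto $[\mu,\infty)$. Then
\[
\E\|PU_iP\|_2^2\le C\sqrt{\frac{\sigma+1}L}\,\max\Big\{\frac1\mu,\frac{\beta^2}{\mu^2}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $r=\lceil\beta^{-2}\rceil$. For $j=1,\dots,r$, put $\phi_j(u)=\min\{(ru-j+1)_+,1\}$ and $\gamma_{x,j}=\phi_j(\rho_x)$. Then $0\le\gamma_{x,j}\le1$ and $\sum_j\gamma_{x,j}=r\rho_x$. On $\mathbb C^d\otimes\mathbb C^r$, let $\gamma_x=\bigoplus_j\gamma_{x,j}$, and put $\omega_x=\omega[\gamma_x]$. Define
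\[
\Xi:=\beta^2\sum_j\Tr(\gamma_{x,j}U_i\gamma_{x,j}U_i),\qquad\text{so that}\quad 0\le\Xi\le4r\beta^2\le8 .
\]
The $\phi_j$ are nondecreasing, and $\sum_j\phi_j(\mu)^2\ge\frac12\min\{r\mu,r^2\mu^2\}$. Expanding in an eigenbasis of $\rho_x$ gives
\begin{equation}\label{eq:Xi}
\Xi\ge\tfrac12\min\{\mu,\mu^2/\beta^2\}\,\|PU_iP\|_2^2 .
\end{equation}
We bound $\E\Xi$ by estimating $\E S(\omega^\tau_x)$ from both sides.

\emph{Upper bound.} The averaged operator $\gamma^\tau_x/r$ is a state with marginal $\rho_x^\tau$. Its entropy is thus at most $S(\rho_x^\tau)+\ln r$. By \eqref{eq:fockentropy} and \eqref{eq:nayak},
\begin{equation}\label{eq:Sup}
\E S(\omega^\tau_x)\le r\,\E S(\rho_x^\tau)+r\le r(\sigma+1)+rn\theta\beta\tau .
\end{equation}

\emph{Lower bound.} For $b=\pm1$, let $M_{i,b}=\Gamma(e^{-2\theta bA_i}\otimes1)$. Put $\kappa=\sinh2\theta$, so that $2\beta\le\kappa\le C\beta$. Convexity of the exponential on $[-1,1]$ gives
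\[
e^{-2\theta x_iA_i}\le1-\kappa U_i,\qquad e^{2\theta x_iA_i}\le1+\kappa(U_i+2\beta).
\]
For $-2\kappa\le z<1$ we have $\ln(1-z)\le-z-cz^2$. Apply this to the eigenvalues of $\kappa\gamma_{x,j}^{1/2}U_i\gamma_{x,j}^{1/2}$. The linear terms sum to $\kappa r\Tr(\rho_xU_i)$, which vanishes by \eqref{eq:exact}. Hence \eqref{eq:fock} yields
\[
\Tr(\omega_xM_{i,x_i})\le e^{-c\Xi}\le1-c'\Xi,\qquad
\Tr(\omega_xM_{i,-x_i})\le e^{2\kappa r\beta}\le C .
\]
The noise flips bit $i$ with probability at most $\tau$. Therefore
\[
\E\Tr(\omega_x^\tau M_{i,x_i})\le1-c\,\E\Xi+C\tau .
\]
The second identity in \eqref{eq:fock} gives $\Tr(\omega^\tau_{x^{(i)}}\ln M_{i,x_i})=2r\theta\beta e^{-\tau}$.

Measuring a positive definite $M$ and applying data processing shows that
\[
D(\omega'\|\omega)\ge\Tr(\omega'\ln M)+1-\Tr(\omega M).
\]
Since $r\theta\beta\le C$, we obtain $\mathcal D(\omega^\tau)\ge2r\theta\beta+c\,\E\Xi-C\tau$. By \eqref{eq:debruijn},
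\begin{equation}\label{eq:Slow}
\E S(\omega_x^\tau)\ge rn\theta\beta\tau+cn\tau\,\E\Xi-Cn\tau^2 .
\end{equation}

The terms $rn\theta\beta\tau$ in \eqref{eq:Sup} and \eqref{eq:Slow} cancel. Using $r/n\le2/L$, we get $\E\Xi\le C\big(\tau+(\sigma+1)/(L\tau)\big)$. Choose $\tau=\sqrt{(\sigma+1)/L}$ and apply \eqref{eq:Xi}.
\end{proof}

The third lemma considers codes whose states change slowly with the input. For these, the large eigenvalues of $\rho_x$ carry almost no weight.

\begin{lemma}\label{lem:flat}
Fix $\epsilon,A>0$ and put $W=n^\epsilon$. Consider exact codes with
\[
\sigma\le\ell,\qquad L\ge W^9,\qquad\mathcal D(\rho)\le A\beta^2 .
\]
Then the expected sum of the eigenvalues of $\rho_x$ that are at least $\mu_0:=W^7\sqrt L/n$ tends to zero as $n\to\infty$, uniformly over these codes.
\end{lemma}

\begin{proof}
At most $1/\epsilon+1$ intervals of the form $[\mu,\mu W]$, with $\mu_0\le\mu\le1$, cover $[\mu_0,1]$. It suffices to treat one of them.

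Let $\chi(u)$ equal $1$ on $[\mu,\mu W]$, vanish outside $[\mu/W,\mu W^2]$, and be linear in $\ln u$ on the two remaining intervals. Put
\[
g(u)=\sqrt u\,\chi(u),\qquad G=g(\rho_x),\qquad G'=g(\rho_{x^{(i)}}).
\]
Let $P$ be the spectral projection of $\rho_x$ onto $[\mu/W^2,\infty)$, and write $\mathcal D=\mathcal D(\rho)$.

Since $\mathcal D$ is finite, all the states have the same support. On that support, let $(u_a,e_a)$ and $(v_b,f_b)$ be the eigenpairs of $\rho_x$ and $\rho_{x^{(i)}}$. Draw $x$ and $i$ uniformly, and then draw $(u,v)=(u_a,v_b)$ with probability $u_a|\langle e_a,f_b\rangle|^2$. Call this law $\nu$. Symmetry under $x\leftrightarrow x^{(i)}$ gives
\[
\E_\nu\big[(1-v/u)\ln(u/v)\big]=2\mathcal D .
\]
The integrand is nonnegative, so
\begin{equation}\label{eq:tail}
\nu\big(|\ln(u/v)|\ge T\big)\le4\mathcal D/T\qquad(T\ge1).
\end{equation}

We claim the following four estimates:
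\begin{align}
\E\|G-G'\|_2^2&\le2A\beta^2,\label{eq:e1}\\
\E\|G'(1-P)\|_2^2&=o(\beta^2),\label{eq:e2}\\
\E\|PU_iG\|_2^2&=o(1),\label{eq:e3}\\
-\E\Tr(U_iG^2)&\le o(\beta).\label{eq:e4}
\end{align}
For \eqref{eq:e1}, note that $g$ is $2$-Lipschitz as a function of $\sqrt u$, and that $4(\sqrt u-\sqrt v)^2\le(u-v)\ln(u/v)$.

In \eqref{eq:e2}, only pairs with $v_b/u_a\ge W$ contribute, each with weight at most $v_b|\langle e_a,f_b\rangle|^2$. Symmetry and \eqref{eq:tail} bound the total by $4\mathcal D/\ln W$.

For \eqref{eq:e3}, use $G=PG$, $\|G\|^2\le\mu W^2$ and Lemma~\ref{lem:fermion}. These give
\[
\E\|PU_iG\|_2^2\le C\sqrt\ell\,\max\Big\{\frac{W^4}{\sqrt L},\frac{W^6\sqrt L}{n\mu}\Big\}\le C\sqrt{\ell/W}.
\]

For \eqref{eq:e4}, exactness gives $\Tr(\rho_xY)=0$, and hence $\lmax(Y)\ge0$. Since $0\le G^2\le\rho_x$, Lemma~\ref{lem:count} yields
\[
-\E\Tr(U_iG^2)=\frac1n\E\Tr\big(Y(\rho_x-G^2)\big)\le\frac{\sigma}{n\theta}\le\frac{\beta\ell}{L}.
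\]

Next, $U_i(x)+U_i(x^{(i)})=-2\beta$. By symmetry,
\[
\beta\,\E\Tr(GG')=-\E\operatorname{Re}\Tr(U_iGG').
\]
Because $G(1-P)=0$,
\[
-\Tr(U_iGG')=-\Tr(U_iG^2)+\Tr\big(PU_iG(G-G')\big)-\Tr\big(U_iGG'(1-P)\big).
\]
Apply Cauchy--Schwarz to the last two terms, using $\|U_iG\|_2\le2$. The four estimates give $\E\Tr(GG')=o(1)$.

Finally, $\E\Tr(GG')=\E_\nu[\sqrt{v/u}\,\chi(u)\chi(v)]$. If $u\in[\mu,\mu W]$ and $|\ln(u/v)|\le T\le\frac12\ln W$, the integrand is at least $\frac12e^{-T/2}$. By \eqref{eq:tail},
\[
\nu\big(u\in[\mu,\mu W]\big)\le2e^{T/2}\,\E\Tr(GG')+4A/T .
\]
The left side is the expected weight of the interval. Let $n\to\infty$ and then $T\to\infty$.
\end{proof}

For small $L$ we need two results on random matrices. Let $B,B_j$ be Hermitian $D\times D$ matrices, and let $\xi_j$ be independent uniform signs. The first result \cite{Oliveira} is
\begin{equation}\label{eq:mgf}
\E\Tr\exp\Big(B+\sum_j\xi_jB_j\Big)\le\Tr\exp\Big(B+\frac12\sum_jB_j^2\Big).
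\end{equation}
For the second, let $s^2=\|\sum_jB_j^2\|$ and let $v^2$ be the largest eigenvalue of the Gram matrix $(\Tr B_iB_j)_{i,j}$. Then, with an absolute constant,
\begin{equation}\label{eq:bbvh}
\E\Big\|\sum_j\xi_jB_j\Big\|\le C\big(s+\sqrt{sv}\,(\ln D)^{3/4}\big).
\end{equation}
Bandeira, Boedihardjo and van Handel \cite{BBvH} prove this for Gaussian coefficients. Jensen's inequality transfers it to signs, at the cost of a factor $\sqrt{\pi/2}$.

The fourth lemma adapts the projection step of \cite{BJM}. It modifies random signs slightly, so that the resulting sum has little effect on a prescribed subspace.

\begin{lemma}\label{lem:project}
Let $J\subseteq\{1,\dots,n\}$, let $F$ be a projection of rank at most $t\le n$, and put $V=1-F$. There is an orthogonal projection $\Pi$ on $\mathbb R^J$ such that $w=\Pi\xi$, with $\xi$ uniform in $\{\pm1\}^J$, satisfies
\[
\E\|w-\xi\|_1\le\sqrt{2|J|t\ell^3},\qquad
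\E\Big\|\sum_{i\in J}w_i(A_i-VA_iV)\Big\|\le C\sqrt{|J|},
\]
with $C$ absolute. Moreover, for every Hermitian $B$ on the range of $V$ and every real $\lambda$,
\[
\E\Tr\exp\Big(B+\lambda\sum_{i\in J}w_iVA_iV\Big)\le e^{\lambda^2|J|/2}\Tr e^B,
\]
where the traces are taken on that range.
\end{lemma}

\begin{proof}
Put $E_i=A_i-VA_iV=FA_i+VA_iF$. Then $\|E_i\|\le2$ and $\|E_i\|_2^2\le2t$. All the $E_i$ are supported on the sum of the ranges of $F$ and of the $A_iF$. This space has dimension at most $(n+1)n$.

The Gram matrix of the $E_i$ has trace at most $2|J|t$. Let $\Pi$ project onto its eigenvectors with eigenvalue at most $|J|/\ell^3$. The kernel of $\Pi$ has dimension at most $2t\ell^3$, and this dimension equals $\E\|w-\xi\|_2^2$. Cauchy--Schwarz gives the first bound.

For any Hermitian $H_i$, we have $\sum_iw_iH_i=\sum_j\xi_j\widetilde H_j$ with $\widetilde H_j=\sum_i\Pi_{ij}H_i$. Since $\Pi\le1$, also $\sum_j\widetilde H_j^2\le\sum_iH_i^2$. For $H_i=E_i$, inequality \eqref{eq:bbvh} applies with $s^2\le4|J|$ and $v^2\le|J|/\ell^3$, and gives the second bound. For $H_i=\lambda VA_iV$, inequality \eqref{eq:mgf} gives the third.
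\end{proof}

The fifth lemma applies this step block by block. Eigenvectors that cross a threshold are frozen, and a short code has too few of them to obstruct the process.

\begin{lemma}\label{lem:small}
There are absolute constants $C_0\ge1$ and $C_1$ such that, for large $n$, every QRAC with $C_0^2\le L\le\sqrt n$ satisfies
\[
\ln d\ge\frac L2+\ln\frac nL-2C_1\ell^{3/4}.
\]
\end{lemma}

\begin{proof}
Put $\Delta=C_1\ell^{3/4}$ and suppose that the inequality fails. We contradict \eqref{eq:dual}. The implied constants below are absolute and do not depend on $C_1$.

If $L\le\Delta$, then $d\le ne^{-\Delta}\le n/\ell^6$. Apply Lemma~\ref{lem:project} with $F=1$ and all $n$ coordinates. Markov's inequality gives $w$ with $\|w\|_1\ge n/2$ and $\|\sum_iw_iA_i\|=O(\sqrt n)$. This contradicts \eqref{eq:dual} if $C_0$ is large enough.

Now assume $L>\Delta$. Let
\[
N=\min\{n,\lceil4\ell/\beta^2\rceil\},\qquad K=N\beta^2,\qquad k=\lceil\sqrt\ell\,\rceil,\qquad t=N/\ell^6 .
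\]
Then $N\ge n/L\ge\sqrt n$ and $K\le5\ell$. By \eqref{eq:mgf}, there are signs $w_i$, $i>N$, for which
\[
B_0:=\beta\sum_{i>N}w_iA_i-(L-\Delta)
\quad\text{satisfies}\quad
\Tr e^{B_0}\le d\,e^{(L-K)/2-L+\Delta}\le\frac nL\,e^{-K/2-\Delta}.
\]
We have $B_0\le0$. If $N<n$, this holds because $K\ge4\ell$ makes the trace at most one. If $N=n$, it holds because $L>\Delta$.

Split $\{1,\dots,N\}$ into blocks $J_1,\dots,J_k$, each of size at most $2N/k$. Put $K_j=\beta^2|J_j|$. We choose $w$ on one block at a time, and set $B_j=B_{j-1}+\beta\sum_{i\in J_j}w_iA_i$. We also construct projections $0=F_0\le F_1\le\dots\le F_k$, with $V_j=1-F_j$. Define
\[
\Phi_j=\rank F_j+\Tr\exp(V_jB_jV_j),
\]
with the trace taken on the range of $V_j$. We maintain
\begin{equation}\label{eq:inv}
V_jB_jV_j\le0,\qquad
\Phi_j\le5^je^{(K_1+\dots+K_j)/2}\Tr e^{B_0},\qquad
B_j\le V_jB_jV_j+aF_j+jb .
\end{equation}
Here $a=(K+\ln5n)/\sqrt k$, and $b=5C\sqrt{2K/k}$ with $C$ from Lemma~\ref{lem:project}. These conditions hold for $j=0$. The second implies $\Phi_j\le5^ke^{-\Delta}N\le t$.

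Suppose that \eqref{eq:inv} holds at $j-1$. Draw $w$ on $J_j$ by Lemma~\ref{lem:project} with $F=F_{j-1}$ and $V=V_{j-1}$. Write $M_0=VB_{j-1}V$ and $M=VB_jV$, both acting on the range of $V$. Each of the following four inequalities fails with probability at most $1/5$:
\begin{align*}
\|w_{J_j}-\xi\|_1&\le5\sqrt{2|J_j|t\ell^3},&
\Big\|\beta\sum_{i\in J_j}w_i(A_i-VA_iV)\Big\|&\le b,\\
\Tr e^{M}&\le5e^{K_j/2}\Tr e^{M_0},&
\Tr e^{\sqrt kM}&\le5e^{kK_j/2}\Tr e^{\sqrt kM_0}.
\end{align*}
Fix an outcome for which all four hold. Since $M_0\le0$, we have $\Tr e^{\sqrt kM_0}\le\Phi_{j-1}\le n$. The fourth inequality therefore gives $M\le a$.

Obtain $F_j$ by adding to $F_{j-1}$ the projection onto the positive eigenvalues of $M$. Then $V_jB_jV_j=V_jMV_j\le0$. Each newly frozen eigenvalue contributes at least one to $\Tr e^M$, so
\[
\Phi_j\le\rank F_{j-1}+\Tr e^M\le5e^{K_j/2}\Phi_{j-1}.
\]
Also $B_j\le M+aF_{j-1}+jb\le V_jB_jV_j+aF_j+jb$. This proves \eqref{eq:inv} at $j$.

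At the end, $B_k\le a+kb=O(\ell^{3/4})$. In other words,
\[
\beta\,\lmax\Big(\sum_iw_iA_i\Big)\le L-\Delta+O(\ell^{3/4}).
\]
On the other hand, summing the first of the four inequalities over the blocks gives
\[
\beta^2\|w\|_1\ge L-5\beta^2\sqrt{2kNt\ell^3}=L-5K\sqrt{2k/\ell^3}\ge L-1 .
\]
For large $C_1$, these two bounds contradict \eqref{eq:dual}.
\end{proof}

We can now prove the converse over the whole range.

\begin{theorem}\label{thm:converse}
There is an absolute constant $C_0$ with the following property. For every $\beta_0<1$ and $\eta>0$, and all sufficiently large $n$, every $p$ with $C_0/\sqrt n\le2p-1\le\beta_0$ satisfies
\[
m^Q(n,p)\ge(1-h(p))n+(1-\eta)\log n .
\]
\end{theorem}

\begin{proof}
We may assume $\eta<1$. We must show that $\sigma\ge(1-\eta)\ell$.

\emph{Case 1: $L\le n^{\eta/2}$.} Here $nR(\beta)\le L/2+n\beta^4\le L/2+1$. Lemma~\ref{lem:small} gives $\sigma\ge(1-\eta/2)\ell-O(\ell^{3/4})$, which suffices.

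\emph{Case 2: $L>n^{\eta/2}$.} Suppose that an exact code has $\sigma<(1-\eta)\ell$. Fix $0<\epsilon\le\eta/27$, to be taken small in terms of $\eta$ and $\beta_0$. Put $\tau_0=\epsilon\ell/L$. By \eqref{eq:debruijn} and \eqref{eq:nayak}, some $\tau\in(0,\tau_0]$ satisfies
\[
\mathcal D(\rho^\tau)\le\frac{2\sigma}{n\tau_0}+2\theta\beta\le\frac{C\beta^2}\epsilon .
\]
The code $\rho^\tau$ is exact, with bias $\beta e^{-\tau}=(1-o(1))\beta$. By \eqref{eq:nayak}, its excess is at most $\sigma+C\epsilon\ell$. For small $\epsilon$, this is at most $(1-\eta/2)\ell$.

From now on, all notation refers to this new code. It has $L\ge n^{\eta/3}\ge W^9$, where $W=n^\epsilon$, so Lemma~\ref{lem:flat} applies.

Let $s=\epsilon\ell$, $\Lambda=\lmax(\theta Y)\ge0$ and $\pi=\Tr(\rho_x\Pi_s)$. Exactness gives
\[
0=\Tr(\rho_x\theta Y)\le\Lambda\pi-s(1-\pi),
\]
so $\pi\ge s/(s+\Lambda)$. By Jensen's inequality and Lemma~\ref{lem:count},
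\[
\E\pi\ge\frac s{s+\sigma}\ge\frac\epsilon2 .
\]
Now split $\rho_x$ into its parts with eigenvalues above and below $\mu_0$. Lemmas~\ref{lem:flat} and~\ref{lem:count} give
\[
\E\pi\le o(1)+\mu_0\,\E\Tr\Pi_s\le o(1)+\frac{CW^8e^\sigma}n\le o(1)+Cn^{8\epsilon-\eta/2}=o(1).
\]
This contradicts the lower bound on $\E\pi$.
\end{proof}

The second theorem supplies the classical codes.

\begin{theorem}\label{thm:achieve}
For every $\beta_0<1$ there is $C$ such that, for all sufficiently large $n$ and all $p$ with $1/\sqrt n\le\beta=2p-1\le\beta_0$,
\[
m^C(n,p)\le(1-h(p))n+\log n+\log(\beta\sqrt n)+C .
\]
\end{theorem}

\begin{proof}
Let $z$ be uniform in $\{\pm1\}^n$. We first show that, for all $x\in\{\pm1\}^n$ and $w\in\mathbb R^n$,
\begin{equation}\label{eq:depth}
\Prb\big(\langle w,z-\beta x\rangle\ge0\big)\ge q:=c\,e^{-nR(\beta)}/\sqrt L .
\end{equation}
By symmetry, take $x=(1,\dots,1)$. Let $\bar w$ be the mean of the $w_i$. Then $\langle w,z-\beta x\rangle=\bar wZ+2T$, where
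\[
Z=\sum_i(z_i-\beta),\qquad T=\sum_{i:z_i=1}(w_i-\bar w).
\]
Choose an interval of length $2+1/\beta$, with one endpoint at zero, on which $\bar wZ\ge0$. On it, $\theta|Z|\le C$ and $|Z|\le3\sqrt n$. By \eqref{eq:tilt}, $Z$ lies in this interval with probability at least $ce^{-nR(\beta)}/(\beta\sqrt n)$.

Given such a value of $Z$, the variable $T$ is a sum of $j$ draws without replacement from a centered population, where $n/3\le j\le(1-c)n$. Let $m_2$ and $m_4\le nm_2^2$ be the second and fourth moments of the population. Conditionally,
\[
\E T^2=m_2\frac{j(n-j)}{n-1}\ge cnm_2,\qquad
\E T^4\le3j^2m_2^2+jm_4\le4n^2m_2^2 .
\]
The second bound uses Hoeffding's comparison with sampling with replacement \cite[Theorem 4]{Hoeffding}. If $m_2=0$, then $T=0$. Otherwise, H\"older's inequality and $\E T=0$ give $\Prb(T\ge0)\ge(\E T^2)^2/(4\E T^4)\ge c$. This proves \eqref{eq:depth}.

Draw independent uniform words $z^1,z^2,\dots$, and fix $y=\beta x$. Let $g_M$ be the probability that $y$ is outside the convex hull of the first $M$ words. We bound $g_M$ by a recursion of the kind used in \cite{HLO}. Let $y_M$ be the point of that hull nearest to $y$.

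If $y_M=y_{M-1}\ne y$, then $\langle y-y_{M-1},z^M-y\rangle<0$. By \eqref{eq:depth}, this event has probability at most $(1-q)g_{M-1}$. By Carath\'eodory's theorem, at most $n+1$ of the $M$ words have the property that deleting them changes $y_M$. By exchangeability, the event $y\ne y_M\ne y_{M-1}$ has probability at most $(n+1)g_M/M$. Thus
\[
g_M\le(1-q)g_{M-1}+\frac{n+1}Mg_M .
\]
For $M\ge M_0:=\lceil2(n+1)/q\rceil$, this gives $g_M\le e^{-q/2}g_{M-1}$. Hence $g_{2M_0}\le e^{-(n+1)}<2^{-n}$.

By a union bound, some list of $2M_0$ words has every $\beta x$ in its convex hull. On input $x$, the encoder sends the index of a word drawn from a distribution with mean $\beta x$. The decoder outputs the requested coordinate of that word. Every bit is recovered with probability exactly $p$, and $2M_0\le Cn\sqrt L\,e^{nR(\beta)}$.
\end{proof}

Since $m^Q\le m^C$, the two theorems give the following consequences.

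\begin{corollary}\label{cor:length}
If $C_0/\sqrt n\le2p-1\le n^{-1/2+o(1)}$, then both $m^Q(n,p)$ and $m^C(n,p)$ equal
\[
(1-h(p))n+(1+o(1))\log n .
\]
If $p\in(\frac12,1)$ is fixed, then both lie between $(1-h(p))n+(1-o(1))\log n$ and $(1-h(p))n+\frac32\log n+O(1)$.
\end{corollary}

\begin{corollary}\label{cor:frontier}
Let $m/\log n\to\alpha\in(0,\infty)$, and let $\beta_*$ be the optimal worst-case bias of an $(n,m)$ QRAC. Then
\[
\frac{n\beta_*^2}{\ln n}\longrightarrow2\max\{\alpha-1,0\}.
\]
For large $n$, the square-root bound $\beta_*\le\sqrt{m/n}$ therefore holds if $\alpha<\alpha_*$ and fails if $\alpha>\alpha_*$, where
\[
\alpha_*=\frac{2\ln2}{2\ln2-1}\approx3.589 .
\]
\end{corollary}

\begin{proof}
Fix $\lambda>0$ and take $n\beta^2=\lambda\ln n$. Then $(1-h(p))n=(\lambda/2+o(1))\log n$. By Corollary~\ref{cor:length}, this bias is achievable for large $n$ if $1+\lambda/2<\alpha$, and is not achievable if $1+\lambda/2>\alpha$. This gives the limit. The square-root value corresponds to $n\beta^2/\ln n\to\alpha/\ln2$, and $2(\alpha-1)=\alpha/\ln2$ exactly at $\alpha=\alpha_*$.
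\end{proof}

Liu \cite{Liu} found the same threshold for classical codes. Corollary~\ref{cor:frontier} shows that quantum encoding does not move it.

\section{Discussion}

For bias between $C_0/\sqrt n$ and a constant below one, the worst-case guarantee forces $(1-o(1))\log n$ qubits beyond Nayak's bound. When the bias is also at most $n^{-1/2+o(1)}$, this determines the optimal length up to $o(\log n)$, and qubits save only $o(\log n)$ bits over classical codes.

Two questions remain. First, for fixed $p$ the coefficient of $\log n$ is only shown to lie in $[1,\frac32]$. We expect $\frac32$. The loss occurs in Lemma~\ref{lem:fermion}, whose estimates deteriorate once the number of copies is much larger than $\beta^{-2}$. Second, our bounds do not cover $p\to1$. The optimal $(n,n-1)$ codes of \cite{Suzuki,TJ} have a smaller excess there, and it would be interesting to know at which error probability the full $\log n$ term appears.

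\begin{thebibliography}{99}\small
\bibitem{Holevo} A. S. Holevo. Bounds for the quantity of information transmitted by a quantum communication channel. \emph{Probl. Inf. Transm.} 9 (1973).
\bibitem{ANTV} A. Ambainis, A. Nayak, A. Ta-Shma and U. Vazirani. Dense quantum coding and a lower bound for 1-way quantum automata. \emph{STOC} (1999).
\bibitem{Nayak} A. Nayak. Optimal lower bounds for quantum automata and random access codes. \emph{FOCS} (1999).
\bibitem{KdW} I. Kerenidis and R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. \emph{J. Comput. Syst. Sci.} 69 (2004).
\bibitem{HRS} S. B. Hopkins, P. Raghavendra and A. Shetty. Matrix discrepancy from quantum communication. \emph{STOC} (2022).
\bibitem{TJ} S. Tan and S. A. Jafar. Optimal average success probabilities of binary $(n,n-1)$ and $(n,n-2)$ quantum random access codes. arXiv:2607.10414.
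\bibitem{Suzuki} T. Suzuki. Analytical construction of $(n,n-1)$ quantum random access codes saturating the conjectured bound. arXiv:2601.19190.
\bibitem{Kondo} R. Kondo, Y. Sato, H. Yano, Y. Maeda, K. Ito and N. Yamamoto. Random access codes: explicit constructions, optimality, and classical-quantum gaps. arXiv:2604.21274.
\bibitem{Liu} K. Liu. Readout locality and storage thresholds for the square-root bound in quantum random access codes. arXiv:2607.15617.
\bibitem{BJM} N. Bansal, H. Jiang and R. Meka. Resolving matrix Spencer conjecture up to poly-logarithmic rank. \emph{STOC} (2023).
\bibitem{ZYW} Z. Zhang, E.-H. Yang and V. K. Wei. The redundancy of source coding with a fidelity criterion, Part one: known statistics. \emph{IEEE Trans. Inf. Theory} 43 (1997).
\bibitem{ALMO} A. Ambainis, D. Leung, L. Man\v{c}inska and M. Ozols. Quantum random access codes with shared randomness. arXiv:0810.2937.
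\bibitem{INRY} K. Iwama, H. Nishimura, R. Raymond and S. Yamashita. Unbounded-error one-way classical and quantum communication complexity. \emph{ICALP} (2007).
\bibitem{Ozarow} L. Ozarow. On a source-coding problem with two channels and three receivers. \emph{Bell Syst. Tech. J.} 59 (1980).
\bibitem{LM} S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.} 44 (2015).
\bibitem{HLO} S. Hayakawa, T. Lyons and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. \emph{Probab. Theory Relat. Fields} 185 (2023).
\bibitem{DFP} B. Dierckx, M. Fannes and M. Pogorzelska. Fermionic quasifree states and maps in information theory. \emph{J. Math. Phys.} 49 (2008).
\bibitem{Pinelis} I. Pinelis. Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. \emph{Ann. Statist.} 22 (1994).
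\bibitem{Oliveira} R. I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. \emph{Electron. Commun. Probab.} 15 (2010).
\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234 (2023).
\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963).
\end{thebibliography}

\end{document}
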